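\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}
\usepackage[shortlabels]{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\dist}{dist}

\title{Sharp regularization thresholds for a constraint dissolving method
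on degenerate problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far the convergence theory for the explicit
constraint dissolving mapping of Liu, Shen, and Jia extends beyond their
nondegeneracy assumption. The mapping inverts $M_0+\alpha\|H\|^2I$, where
$M_0$ is a weighted Gram matrix and $H$ is the constraint residual. We show
that the resulting method can converge to a nonstationary point of a convex
problem with a Slater point, even if every subproblem is solved globally.
For strictly feasible standard-form linear programs with independent
equations and weights $x_i^2$, every degenerate vertex is a nonoptimal
limit of local minimizers of the subproblems for an open set of costs.
We then replace the inverse by $M_0^{r-1}(M_0^r+\rho(\|H\|)I)^{-1}$, where
$\rho$ is any positive $C^1$ function. Over the class of $C^2$ constraints
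and weights with a $C^1$ factorization, AM-regularity guarantees
stationarity of feasible accumulation points if and only if
$\rho(t)/t^r\to\infty$ as $t\downarrow0$. The penalty function is locally
exact at nondegenerate points if and only if $\rho(0+)=0$ and $\rho'$ is
bounded near zero. Hence, for $r=1$, no choice of $\rho$ gives both
properties. For $\rho(t)=\alpha t^2$, both hold precisely when $r\geq3$.
\end{abstract}

\section{Introduction}

We are concerned with the problem
\begin{equation}\label{P}\tag{P}
 \min_x\ f(x)\quad\text{s.t.}\quad G(x)\in C,\ x\in D,
\end{equation}
with smooth data $f:\R^n\to\R$ and $G:\R^n\to\R^m$, a closed convex set
$C$, and a closed set $D$. Write $w=(x,s)$, $K:=D\times C$, and
$H(w):=G(x)-s$, so that the constraints become $H(w)=0$, $w\in K$.
A constraint dissolving method removes the equation by passing to
\begin{equation}\label{Q}\tag{Q}
 \min_{w\in K}\ h_\beta(w):=f(\cA_x(w))+\frac\beta2\|H(w)\|^2,
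\end{equation}
where the mapping $\cA=(\cA_x,\cA_s)$ fixes all feasible points.

The approach was developed for equality constraints by Xiao, Liu, and Toh
\cite{XLT}. It was extended to an additional convex set in \cite{XTWT}, to
nonconvex sets in \cite{JLSS}, and to rank constraints in \cite{WXL}.
Liu, Shen, and Jia \cite{LSJ} introduce the slack formulation \eqref{Q}
together with an adaptive rule for $\beta$, and prove two convergence
theorems. The first one \cite[Theorem~3.4]{LSJ} uses only the weak
constraint qualification known as AM-regularity \cite{Mehlitz}, as does the
augmented Lagrangian method \cite{JKMW}, but it presupposes a suitable
mapping $\cA$. The second one \cite[Theorem~4.5]{LSJ} concerns the explicit
mapping
\begin{equation}\label{eq:LSJ}
 \cA(w)=w-\cQ\,\nabla H^\top\bigl(M_0+\alpha\|H\|^2I_m\bigr)^{-1}H,
 \qquad M_0:=\nabla H\,\cQ\,\nabla H^\top.
\end{equation}
Here $\alpha>0$, $\nabla H$ is the Jacobian, and $\cQ(w)$ is a positive
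semidefinite weight that annihilates the normals to $K$. This theorem
assumes nondegeneracy, i.e., $M_0\succ0$ on $K$.

Conditions of this kind are customary. They appear in \cite{XTWT,WXL} and
in the theory of Fletcher-type penalty functions \cite{Fletcher,EFOS},
where regularization by the constraint violation was used by Lucidi
\cite{Lucidi}. It is shown in \cite[Example~4.1]{LSJ} that AM-regularity
does not make $M_0$ invertible. However, \eqref{eq:LSJ} is well defined at
every infeasible point in any case, so the method can still be run. This
leaves open whether it converges under AM-regularity alone, and whether a
different regularization would help. We are not aware of an earlier answer
to either question.

To answer both, we fix an integer $r\geq1$ and a $C^1$ function
$\rho:(0,\infty)\to(0,\infty)$, and set
\begin{equation}\label{eq:A}
 \cA(w):=\begin{cases}
 w-\cQ\,\nabla H^\top M_0^{r-1}\bigl(M_0^r+\rho(\|H\|)I_m\bigr)^{-1}H,
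   &H(w)\neq0,\\
 w,&H(w)=0.
 \end{cases}
\end{equation}
The mapping \eqref{eq:LSJ} is the case $r=1$, $\rho(t)=\alpha t^2$.
Replacing an inverse by such a spectral filter is a standard device in
inverse problems \cite{EHN}. Our contributions are the following.
\begin{itemize}
\item We construct a convex problem in two variables, with a Slater point
and a single degenerate point, on which the \emph{global} minimizers of
\eqref{Q} with \eqref{eq:LSJ} converge to a nonstationary point as
$\beta\to\infty$ (Theorem~\ref{thm:parabola}). The weights are the
quadratic ones used for one-sided bounds in \cite{LSJ}. This behavior is
impossible for the classical quadratic penalty function.

\item For $C^2$ constraints and weights $\cQ=SS^\top$ with $S$ of class
$C^1$, we characterize the pairs $(r,\rho)$ that provide each of four
guarantees (Theorem~\ref{thm:main} and Table~\ref{tab}). The mapping
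\eqref{eq:LSJ} provides only the last one. For $r=1$, the first and the
last are incompatible, whatever $\rho$ is. With $\rho(t)=\alpha t^2$, the
least order that provides all four is $r=3$.

\item For linear programs, we show that nondegeneracy is necessary for each
individual feasible set. Consider a strictly feasible standard-form
polyhedron with independent equations, and the weights $x_i^2$. The method
with \eqref{eq:LSJ} has only optimal accumulation points for all linear
costs if and only if no vertex is degenerate (Theorem~\ref{thm:LP} and
Corollary~\ref{cor:LP}).
\end{itemize}

\begin{table}[ht]
\centering
\caption{Guarantees for \eqref{eq:A} under Assumption~\ref{ass}; see
Definition~\ref{def:properties}. Limits are taken as $t\downarrow0$.}
\label{tab}
\small
\begin{tabular}{lll}
\toprule
Guarantee & Holds if and only if & For $\rho=\alpha t^2$\\
\midrule
Feasible AM-regular limits are stationary & $\rho(t)/t^r\to\infty$ & $r\geq3$\\
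The same, for affine $G$ and diagonal $S$ & $\rho(t)/t^{2r}\to\infty$ & $r\geq2$\\
Limits of global minimizers are optimal & $\rho(t)/t^{2r}\to\infty$ & $r\geq2$\\
Local exactness at nondegenerate points & $\rho(t)\to0$, $\rho'(t)=O(1)$ & $r\geq1$\\
\bottomrule
\end{tabular}
\end{table}

The examples do not contradict the theorems of \cite{LSJ}; they show that
the nondegeneracy hypothesis cannot be dropped. A related phenomenon is
known for the affine scaling method, which uses the same weights $x_i^2$
and can fail on a degenerate linear program if its steps are too long
\cite{Mascarenhas}. In our examples, the failure comes from minimizers of
the subproblems and involves no step size.

Section~\ref{sec:pre} collects notation and estimates for \eqref{eq:A}.
Section~\ref{sec:alg} proves that the conditions in Table~\ref{tab} are
sufficient, and Section~\ref{sec:lower} that they are necessary.
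Section~\ref{sec:LP} treats linear programs, and Section~\ref{sec:con}
contains closing comments.

\section{Preliminaries}\label{sec:pre}

\subsection{Stationarity and regularity}

We write $\cN$ and $\cN^{\lim}$ for the regular and the limiting normal
cone, $\partial$ for the limiting subdifferential, and $\iota_K$ for the
indicator function of $K$; see \cite{RW}. The feasible set of \eqref{P} is
$\cF$, and $\cF_s:=\{w\in K:H(w)=0\}$. Points of $\cF_s$ are called
feasible, and the other points of $K$ infeasible. Let
\[
 \cM(x,z):=\nabla G(x)^\top\cN_C(G(x)-z)+\cN_D^{\lim}(x),\qquad
 \hat\cM(w):=\Range(\nabla H(w)^\top)+\cN_K^{\lim}(w).
\]

\begin{definition}
A point $\bar x\in\cF$ is \emph{M-stationary} if
$-\nabla f(\bar x)\in\cM(\bar x,0)$. It is \emph{AM-regular} if
$\limsup_{x\to\bar x,\,z\to0}\cM(x,z)\subseteq\cM(\bar x,0)$.
\end{definition}

With $\bar w=(\bar x,G(\bar x))$, M-stationarity is equivalent to
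$-(\nabla f(\bar x),0)\in\hat\cM(\bar w)$. If $G$ is affine and $C,D$ are
convex polyhedra, then $\cM(x,z)\subseteq\cM(\bar x,0)$ near $(\bar x,0)$,
so every feasible point is AM-regular. We use the following known facts.

\begin{lemma}[{\cite[Lemmas~2.6 and~2.8]{LSJ}}, see also \cite{Mehlitz}]
\label{lem:AM}
If $\bar x\in\cF$ is AM-regular and $\bar w=(\bar x,G(\bar x))$, then
$\limsup_{w\to\bar w}\hat\cM(w)\subseteq\hat\cM(\bar w)$ and
$\cN^{\lim}_{\cF_s}(\bar w)\subseteq\hat\cM(\bar w)$.
\end{lemma}

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[(i)]
\item $f$ is $C^1$, $G$ is $C^2$, $C$ is closed and convex, $D$ is closed,
and $\cF\neq\emptyset$.
\item $\cQ$ is $C^1$ near $K$. For $w\in K$, the matrix $\cQ(w)$ is
symmetric positive semidefinite with null space
$\operatorname{Span}\cN_K^{\lim}(w)$.
\item Near $K$, one has $\cQ=SS^\top$ for a $C^1$ square matrix function $S$.
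\end{enumerate}
\end{assumption}

Part (ii) is the requirement on the weights in \cite[Assumption~2]{LSJ}.
Part (iii) holds for $\diag(w_i^2)$, and it can always be arranged by
replacing $\cQ$ with $\cQ\cQ^\top$. Data satisfying Assumption~\ref{ass}
form an \emph{instance}. An instance is \emph{affine} if $G$ is affine and
$S$ is diagonal. A point $w\in K$ is \emph{nondegenerate} if
$M_0(w)\succ0$. By (ii), this is the condition that
\cite[Assumption~3]{LSJ} imposes at every point of $K$.

\subsection{Estimates for the regularized mappings}

If $\hat B$ has full row rank, then the matrices
$W\hat B^\top(\hat BW\hat B^\top)^{-1}$ are uniformly bounded over all
positive diagonal $W$ \cite{Stewart,Todd}; this result goes back to Dikin.
Take $\hat B=[B\ \ I_m]$ and use continuity to allow zero weights on the
columns of $B$. Then, for every matrix $B$ with $m$ rows, there is
$\chi_B<\infty$ such that
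\begin{equation}\label{eq:chi}
 \bigl\|S^2B^\top(BS^2B^\top+\delta^2I_m)^{-1}\bigr\|\leq\chi_B
 \quad\text{for all diagonal $S$ and all $\delta>0$.}
\end{equation}

The mapping \eqref{eq:A} is $C^1$ near every infeasible point $w$. At such
a point, we set
\[
 t:=\|H(w)\|,\qquad \delta:=\rho(t)^{1/(2r)},\qquad
 J(w,\delta):=\cQ\,\nabla H^\top M_0^{r-1}(M_0^r+\delta^{2r}I_m)^{-1},
\]
so that $\cA=w-JH$. Furthermore, let $g(w):=(\nabla f(\cA_x(w)),0)$, and
define the matrix $\cR(w)$ by $\cR(w)d:=(\mathrm D_wJ(w,\delta)[d])H(w)$,
where $\delta$ is held fixed in the differentiation.

\begin{lemma}\label{lem:est}
Let Assumption~\ref{ass} hold and let $K_0\subseteq K$ be compact. There
is $\gamma>0$ such that the following hold for all infeasible $w\in K_0$
and all $\beta>0$.
\begin{enumerate}[(i)]
\item $\nabla h_\beta(w)\in g(w)-\cR(w)^\top g(w)+\Range(\nabla H(w)^\top)$.
\item $\|\cA(w)-w\|\leq\gamma t/\delta$ and
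$\|\cR(w)\|\leq\gamma(t/\delta+t/\delta^2)$.
\item If the instance is affine, then $\|\cR(w)\|\leq\gamma t/\delta$.
\item If $M_0\succ0$ on $K_0$, then $\|\cA(w)-w\|+\|\cR(w)\|\leq\gamma t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\delta$ depends on $w$ only through $H(w)$, the chain rule gives
$\nabla\cA=I_{n+m}-\cR-Z\nabla H$ for some matrix $Z$. Together with
$\nabla h_\beta=\nabla\cA^\top g+\beta\nabla H^\top H$, this proves (i).

Let $\zeta$ range over the complex $r$th roots of $-1$, and put
$V:=\nabla H\,S$, so that $M_0=VV^\top$. Logarithmic differentiation of
$\lambda^r+\delta^{2r}=\prod_\zeta(\lambda-\zeta\delta^2)$ yields
\begin{equation}\label{eq:pf}
 J=\frac1r\sum_\zeta SV^\top Y_\zeta,\qquad
 Y_\zeta:=(M_0-\zeta\delta^2I_m)^{-1}.
\end{equation}
Fix $\zeta=e^{\mathrm i\varphi}$, where $\pi/r\leq\varphi\leq2\pi-\pi/r$,
and write $Y=Y_\zeta$. For $\lambda\geq0$, we have
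\[
 |\lambda-\zeta\delta^2|^2
 =(\lambda+\delta^2)^2\sin^2\tfrac\varphi2
  +(\lambda-\delta^2)^2\cos^2\tfrac\varphi2
 \geq(\lambda+\delta^2)^2/r^2.
\]
A singular value decomposition of $V$ therefore gives
\begin{equation}\label{eq:res}
 \|(M_0+\delta^2I_m)Y\|\leq r,\quad \|Y\|\leq r/\delta^2,\quad
 \|V^\top Y\|\leq r/\delta,\quad \|V^\top YV\|\leq r.
\end{equation}
Let a dot denote the derivative with respect to $w$ in a unit direction,
with $\delta$ fixed. Then
\begin{equation}\label{eq:der}
 (SV^\top Y)^{\textstyle\cdot}
 =\dot S\,V^\top Y+S(I_{n+m}-V^\top YV)\dot V^\top Y
  -S(V^\top Y)\dot V(V^\top Y).
\end{equation}
The matrices $S,\dot S,V,\dot V$ are bounded on $K_0$, so (ii) follows
from \eqref{eq:pf}--\eqref{eq:der}. Under the hypothesis of (iv), the bound
$\|Y\|\leq r/\lambda_{\min}(M_0)$ is uniform on $K_0$, and (iv) follows in
the same way.

For an affine instance, $B:=\nabla H$ is constant and $\dot\cQ=2\dot SS$.
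Differentiating $SV^\top Y=\cQ B^\top Y$ then gives
\[
 (SV^\top Y)^{\textstyle\cdot}
 =2\,(I_{n+m}-S^2B^\top YB)\,\dot S\,V^\top Y.
\]
By \eqref{eq:chi} and the first bound in \eqref{eq:res}, we have
$\|S^2B^\top Y\|\leq r\chi_B$. The third bound in \eqref{eq:res} now
proves (iii).
\end{proof}

\section{Algorithm and sufficient conditions}\label{sec:alg}

We first restate \cite[Algorithm~1]{LSJ} in a form that remains meaningful
at feasible points where $\cA$ is not differentiable. Throughout,
$\beta_0>0$, $\eta\in(0,1)$, and $\tau>1$ are arbitrary and fixed.
A \emph{run} is a sequence $\{w^k\}_{k\geq1}\subset K$ such that, for some
$\varepsilon^k\to0$ and all $k\geq0$,
\begin{align}
 &\varepsilon^{k+1}\in\partial(h_{\beta_k}+\iota_K)(w^{k+1}),
 \label{eq:step}\\
 &\beta_{k+1}=\begin{cases}
  \beta_k,&\text{if $k=0$ or }\|H(w^{k+1})\|\leq\eta\|H(w^k)\|,\\
  \tau\beta_k,&\text{otherwise.}\end{cases}\label{eq:update}
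\end{align}
Wherever $h_\beta$ is $C^1$, the subdifferential in \eqref{eq:step} equals
$\nabla h_\beta+\cN_K^{\lim}$ \cite[Exercise~8.8]{RW}, which is the
condition used in \cite{LSJ}. All iterates in our counterexamples are
infeasible, so those examples do not depend on this convention. Note that
\eqref{eq:update} forces $H(w^k)\to0$ if $\{\beta_k\}$ is bounded.

\begin{definition}\label{def:properties}
We consider the following properties of a pair $(r,\rho)$.
\begin{description}
\item[(Stat)] For every instance and every feasible accumulation point
$(\bar x,\bar s)$ of a run, AM-regularity of $\bar x$ implies
M-stationarity of $\bar x$.
\item[(Aff)] The same holds for every affine instance.
\item[(Glob)] For every instance and every run in which each $w^{k+1}$
minimizes $h_{\beta_k}$ globally over $K$, the $x$-part of every
accumulation point is a global minimizer of \eqref{P}.
\item[(Exact)] For every instance and every nondegenerate
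$\bar w\in\cF_s$, there are $\bar\beta>0$ and a neighborhood of $\bar w$
that contains no infeasible $w$ with $0\in\partial(h_\beta+\iota_K)(w)$
for any $\beta\geq\bar\beta$.
\end{description}
\end{definition}

\begin{theorem}\label{thm:suff}
Let Assumption~\ref{ass} hold, and let $\bar w=(\bar x,\bar s)$ be a
feasible accumulation point of a run such that $\bar x$ is AM-regular.
Then $\bar x$ is M-stationary in each of the following cases:
\begin{enumerate}[(i)]
\item $\rho(t)/t^r\to\infty$ as $t\downarrow0$;
\item the instance is affine and $\rho(t)/t^{2r}\to\infty$ as $t\downarrow0$;
\item $\bar w$ is nondegenerate.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $t/\delta=(t^{2r}/\rho(t))^{1/(2r)}$ and
$t/\delta^2=(t^r/\rho(t))^{1/r}$. In each case, Lemma~\ref{lem:est} thus
gives
\begin{equation}\label{eq:vanish}
 \cA(w)\to\bar w\quad\text{and}\quad\cR(w)\to0
 \qquad\text{as $w\to\bar w$ in $K\setminus\cF_s$.}
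\end{equation}
Pass to a subsequence with $w^k\to\bar w$. By the definition of the
limiting subdifferential, we may move $w^k$ and $\varepsilon^k$ by at most
$1/k$ so that $\varepsilon^k$ becomes a regular subgradient of
$h_{\beta_{k-1}}+\iota_K$ at $w^k\in K$. Put
$\bar g:=(\nabla f(\bar x),0)$.

Suppose first that infinitely many $w^k$ are feasible. Since
$h_\beta(x,s)=f(x)$ on $\cF_s$, restricting the subgradient inequality to
$\cF_s$ shows that $\varepsilon^k-(\nabla f(x^k),0)\in\cN_{\cF_s}(w^k)$
for these $k$. Hence $-\bar g\in\cN^{\lim}_{\cF_s}(\bar w)$, and
Lemma~\ref{lem:AM} gives $-\bar g\in\hat\cM(\bar w)$.

Otherwise, $w^k$ is infeasible for all large $k$, and
Lemma~\ref{lem:est}(i) yields
\[
 \varepsilon^k-g(w^k)+\cR(w^k)^\top g(w^k)\in\hat\cM(w^k).
\]
By \eqref{eq:vanish}, the left-hand side tends to $-\bar g$.
Lemma~\ref{lem:AM} again gives $-\bar g\in\hat\cM(\bar w)$.
\end{proof}

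\begin{proposition}\label{prop:glob}
If $\rho(t)/t^{2r}\to\infty$ as $t\downarrow0$, then \textup{(Glob)} holds.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:est}(ii), $\cA$ is continuous on $K$, so the classical
argument for penalty methods applies. For each $x\in\cF$, global optimality
gives
\[
 f(\cA_x(w^{k+1}))+\tfrac{\beta_k}2\|H(w^{k+1})\|^2\leq f(x).
\]
An accumulation point $(\bar x,\bar s)$ is feasible, by this inequality if
$\beta_k\to\infty$ and by \eqref{eq:update} otherwise. Passing to the limit
gives $f(\bar x)\leq f(x)$.
\end{proof}

The conditions above bound $\rho$ from below. Exactness bounds it from
above.

\begin{proposition}\label{prop:exact}
Property \textup{(Exact)} holds if and only if $\rho(t)\to0$ and
$\rho'(t)=O(1)$ as $t\downarrow0$.
\end{proposition}

\begin{proof}
Assume the two conditions, so that $\rho(t)=O(t)$. Near a nondegenerate
$\bar w\in\cF_s$, the matrix $J_0:=\cQ\nabla H^\top M_0^{-1}$ is $C^1$, and
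at infeasible points
\[
 \cA(w)=w-J_0H+\rho(t)\,J_0(M_0^r+\rho(t)I_m)^{-1}H.
\]
The Jacobian of the last term is $O(t)$, whence
$\nabla\cA=I_{n+m}-J_0\nabla H+O(t)$. Following the idea of
\cite[Lemma~4.4]{LSJ}, we test with the direction $d:=J_0H$. It satisfies
$\|d\|=O(t)$ and $\nabla H\,d=H$, so $\nabla\cA\,d=O(t^2)$. It lies in the
range of $\cQ(w)$ and is therefore orthogonal to $\cN_K^{\lim}(w)$. At an
infeasible stationary point near $\bar w$, we obtain
\[
 0=\langle\nabla h_\beta(w),d\rangle\geq(\beta-\gamma)t^2
\]
with $\gamma$ independent of $w$ and $\beta$. This is impossible for
$\beta>\gamma$.

Conversely, apply (Exact) to the two instances with $n=m=1$, $D=\R$,
$C=\{0\}$, $G(x)=x$, $\cQ=\diag(1,0)$, and $f(x)=\pm x$. For $x=t>0$,
\[
 h_\beta=\pm\phi(t)+\tfrac\beta2t^2,\qquad
 \phi(t):=\frac{t\rho(t)}{1+\rho(t)}.
\]
If $|\phi'(t)|\geq\bar\beta t$, then $t$ is stationary for
$\beta=|\phi'(t)|/t$ and one of the signs. Hence
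$|\phi'(t)|<\bar\beta t$ for all small $t$. Since $\phi(0+)=0$, integration
gives $\rho/(1+\rho)\leq\bar\beta t/2$, so $\rho(t)=O(t)$. Finally,
$t\rho'/(1+\rho)^2=\phi'-\rho/(1+\rho)=O(t)$, so $\rho'(t)=O(1)$.
\end{proof}

\section{Lower bounds on the regularization}\label{sec:lower}

This section shows that the growth conditions in
Theorem~\ref{thm:suff} and Proposition~\ref{prop:glob} cannot be relaxed,
even along a single sequence $t_j\downarrow0$.

\begin{definition}
A point $\bar w=(\bar x,\bar s)\in\cF_s$ is a \emph{trap} if $\bar x$ is
not M-stationary and, for all large $\beta$, problem \eqref{Q} has an
infeasible local minimizer $w_\beta$ such that $w_\beta\to\bar w$ as
$\beta\to\infty$. It is a \emph{global trap} if the $w_\beta$ can be chosen
as global minimizers.
\end{definition}

\begin{lemma}\label{lem:run}
Let $\bar w$ be a trap. After $f$ is multiplied by a suitable positive
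constant, there is a run that consists of infeasible local minimizers of
the subproblems and converges to $\bar w$. For a global trap, it consists
of global minimizers.
\end{lemma}

\begin{proof}
Multiplying $f$ and $\beta$ by the same positive constant preserves the
minimizers of \eqref{Q}. We may thus assume that $w_\beta$ exists for all
$\beta\geq\beta_0$. Set $w^{k+1}:=w_{\beta_k}$ and $\varepsilon^{k+1}:=0$.
If $\beta_k=\beta_{k-1}$, then $H(w^{k+1})=H(w^k)\neq0$, and
\eqref{eq:update} gives $\beta_{k+1}=\tau\beta_k$. Hence
$\beta_k\to\infty$ and $w^k\to\bar w$.
\end{proof}

The next lemma produces a trap from a hyperplane on which $h_\beta$ is
nonnegative.

\begin{lemma}\label{lem:wall}
Suppose that $0\in\cF_s$, $f(0)=0$, the origin is not M-stationary, and
$\cA_x$ is continuous on $K$. Let $\ell$ be a linear function and
$U:=\{w\in K:\ell(w)\geq0,\ \|w\|\leq1\}$. Assume that
\begin{enumerate}[(a)]
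\item $f(x)>0$ for all nonzero $(x,s)\in U\cap\cF_s$;
\item $f(\cA_x(w))\geq0$ for all $w\in U$ with $\ell(w)=0$;
\item $\inf_Uh_\beta<0$ for every $\beta>0$.
\end{enumerate}
Then the origin is a trap.
\end{lemma}

\begin{proof}
Let $w_\beta$ minimize $h_\beta$ over the compact set $U$. By (a)--(c),
$w_\beta$ is infeasible and $\ell(w_\beta)>0$. Since $f\circ\cA_x$ is
bounded on $U$ and $h_\beta(w_\beta)<0$, we have $H(w_\beta)\to0$. Every
accumulation point $(x,s)$ as $\beta\to\infty$ thus lies in $U\cap\cF_s$
and satisfies $f(x)\leq0$. By (a), $w_\beta\to0$. For large $\beta$, the
set $U$ is therefore a neighborhood of $w_\beta$ in $K$.
\end{proof}

For $L>0$, we now consider the convex constraints
\begin{equation}\label{eq:parabola}
 x=(u,v)\in D:=\R\times\R_+,\qquad G(x):=v-\tfrac L2u^2\in C:=\R_+,
\end{equation}
with the weights $\cQ=\diag(1,q(v),q(s))$. Here $q$ is any $C^2$ function
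with $q(0)=0$ and $q>0$ on $(0,\infty)$. These weights satisfy
Assumption~\ref{ass}(ii), and for $q(s)=s^2$ they also satisfy (iii). The
point $(0,1)$ is a Slater point. The Gram matrix is the scalar
\[
 M_0=L^2u^2+q(v)+q(s),
\]
so the origin is the only degenerate point of $K$.

The origin is AM-regular. Indeed, each element of $\cM(x,z)$ has the form
$(-\lambda Lu,\lambda+\mu)$ with $\lambda,\mu\leq0$. Along a convergent
sequence of such elements, $\lambda$ is bounded. As $u\to0$, the limit
therefore lies in $\{0\}\times\R_-=\cM(0,0)$. Note also that if
$\partial_uf(0)\neq0$, then the origin is neither M-stationary nor a local
minimizer on the feasible curve $v=Lu^2/2$.

\begin{theorem}\label{thm:parabola}
Consider \eqref{eq:parabola} with any $q$ as above and the mapping
\eqref{eq:A}.
\begin{enumerate}[(i)]
\item If $\liminf_{t\downarrow0}\rho(t)/t^{2r}<\infty$ and $q'(0)=0$, then
the origin is a global trap for $L=1$ and some strongly convex quadratic
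function $f$.
\item If $\liminf_{t\downarrow0}\rho(t)/t^r<\infty$, then the origin is a
trap for some $L>0$ and some linear or strongly convex quadratic
function $f$.
\end{enumerate}
In both cases, $\partial_uf(0)\neq0$.
\end{theorem}

\begin{proof}
At infeasible points, $M_0>0$, and we set
$\theta:=M_0^r/(M_0^r+\rho(|H|))\in(0,1)$ and $y:=\theta H/M_0$. At feasible
points, we set $y:=0$. Since $\nabla H=(-Lu,1,-1)$, we have
\[
 \cA_u=u(1+Ly),\qquad \cA_v=v-q(v)y.
\]
Both functions are continuous on $K\setminus\{0\}$, because
$|y|\leq|H|/M_0$. We claim that
\begin{equation}\label{eq:Av}
 |\cA_v-v|\leq|H|\quad\text{and}\quad\cA_v\geq0\qquad\text{on }K.
\end{equation}
The first inequality follows from $q(v)\leq M_0$. If $H\leq0$, then
$\cA_v\geq v\geq0$. If $H>0$, then $\cA_v\geq v-H=s+Lu^2/2\geq0$. This
proves \eqref{eq:Av}.

\smallskip
(i) Let $L=1$. Choose $a>0$ and $t_j\downarrow0$ such that
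$\rho(t_j)\leq(at_j)^{2r}$ and $q(v)\leq a^2v^2/8$ on $[0,1]$. Put
$u_0:=1/(4a)$. Since $(u_0,0)\notin\cF$, there is $\nu>0$ with
$\dist((u_0,\nu),\cF)>\nu$. We take
\[
 f(u,v):=(u-u_0)^2+(v-\nu)^2,\qquad\text{so that } f>\nu^2\text{ on }\cF.
\]

We first show that $\inf_Kh_\beta<\nu^2$ for every $\beta>0$. Let $t=t_j$
be small, and consider the points $w=(u,\,t+u^2/2,\,0)$ with
$at\leq u\leq\sqrt t$. They satisfy $H=t$, $t\leq v\leq2t$, and
$q(v)\leq a^2t^2/2\leq u^2/2$. Hence $u^2\leq M_0\leq2u^2$ and
$\theta\geq1/2$, which gives
\[
 \frac t{4u^2}\leq y\leq\frac t{u^2},\qquad \frac t2\leq\cA_v\leq2t.
\]
At $u=at$, we get $\cA_u\geq uy\geq u_0$. At $u=\sqrt t$, we get
$\cA_u\leq2\sqrt t<u_0$. Thus $\cA_u=u_0$ for some intermediate $u$. At
that point,
\[
 h_\beta(w)\leq(\nu-t/2)^2+\beta t^2/2<\nu^2,
\]
provided that $j$ is large enough.

Next, let $\beta\geq1$ and $h_\beta(w)\leq\nu^2$. Then
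$H^2\leq2\nu^2/\beta$ and $\cA_v\leq2\nu$. By \eqref{eq:Av} and the identity
$s+u^2/2=v-H$, all such $w$ lie in a bounded set independent of $\beta$.
Moreover, $\cA_v\to0$ as $w\to0$, so
$\liminf_{w\to0}h_\beta(w)\geq\nu^2$. A minimizing sequence therefore
accumulates at a nonzero point $w_\beta$. By continuity, $w_\beta$ is a
global minimizer, and it is infeasible because $h_\beta(w_\beta)<\nu^2$.

As $\beta\to\infty$, every accumulation point of the bounded family
$\{w_\beta\}$ is feasible. A nonzero one would be a point of continuity of
$\cA_x$ and would satisfy $f\leq\nu^2$, which is impossible. Hence
$w_\beta\to0$. Finally, $\partial_uf(0)=-2u_0\neq0$.

\smallskip
(ii) In view of (i), we may assume that $\rho(t)/t^{2r}\to\infty$ or
$q'(0)>0$. Then $\cA_x$ is also continuous at the origin, for every $L>0$.
To see this, note that
$\theta\leq\min\{1,M_0^r/\rho\}\leq\sqrt{M_0}\,\rho^{-1/(2r)}$, so that
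\[
 |\cA_u-u|\leq\frac{\theta|H|}{\sqrt{M_0}}
 \leq\min\Bigl\{\frac{|H|}{\rho(|H|)^{1/(2r)}},\
 \frac{|H|}{\sqrt{M_0}}\Bigr\}.
\]
The first term tends to zero if $\rho(t)/t^{2r}\to\infty$. The second does
if $q'(0)>0$, since then $|H|=O(M_0)$ near the origin in $K$. Continuity of
$\cA_v$ follows from \eqref{eq:Av}.

Choose $a>0$ and $t_j\downarrow0$ such that $\rho(t_j)\leq(at_j)^r$ and
$q(s)\leq as$ on $[0,1]$. Let $L:=8a$ and $f(u,v):=u+v$. We apply
Lemma~\ref{lem:wall} with $\ell(w)=u$. Condition (a) is clear. Condition
(b) follows from \eqref{eq:Av}, since $\cA_u=0$ when $u=0$. For (c), let
$t=t_j$ and
\[
 u=\sqrt{t/(8L)},\qquad v=0,\qquad s=15t/16.
\]
Then $H=-t$ and $at\leq M_0\leq2at$. Thus $\theta\geq1/2$ and
$Ly\leq-L/(4a)=-2$. It follows that $\cA_u\leq-u$ and $\cA_v=0$, so
\[
 h_\beta\leq-\sqrt{t/(8L)}+\beta t^2/2<0
\]
for all large $j$.
\end{proof}

For affine constraints, a different hyperplane serves the same purpose.

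\begin{proposition}\label{prop:aff}
If $\liminf_{t\downarrow0}\rho(t)/t^{2r}<\infty$, then there is an affine
instance with linear $f$ and polyhedral $C,D$ that has a trap.
\end{proposition}

\begin{proof}
Choose $\gamma>0$ and $t_j\downarrow0$ with
$\rho(t_j)\leq\gamma t_j^{2r}$, and $a>0$ with $(5a^2/9)^r\geq5\gamma$. Let
\[
 D=\R^2_+,\quad C=\R_+,\quad G(x)=x_1+x_2,\quad f(x)=2x_1-x_2,\quad
 S=a\diag(x_1,x_2,s).
\]
The origin is not M-stationary, because $\cM(0,0)=\R^2_-$. Here
$M_0=a^2\|w\|^2$. With $\theta$ as in the preceding proof, we have at
infeasible points
\[
 \cA_i=x_i-\theta x_i^2H/\|w\|^2,\qquad i=1,2.
\]
In particular, $|\cA_i-x_i|\leq|H|$, so $\cA_x$ is continuous. We apply
Lemma~\ref{lem:wall} with $\ell(w)=x_1-x_2$. Condition (a) holds because
$f\geq x_1\geq x_2\geq0$ on $U$. If $x_1=x_2$, then
$x_1H\leq2x_1^2\leq\|w\|^2$, so $\cA_1=\cA_2\geq0$, which gives (b). At
$w=\frac{t_j}3(2,1,0)$, we have $H=t_j$ and $\theta\geq5/6$. Hence
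$f(\cA_x)=\frac{t_j}3(3-\frac{21}5\theta)\leq-t_j/6$, which gives (c).
\end{proof}

We can now state the complete characterization.

\begin{theorem}\label{thm:main}
Let $r\geq1$ be an integer and let $\rho:(0,\infty)\to(0,\infty)$ be $C^1$.
With instances as in Assumption~\ref{ass} and limits taken as
$t\downarrow0$, one has
\begin{align*}
 \textup{(Stat)}&\iff\rho(t)/t^r\to\infty,\\
 \textup{(Aff)}\iff\textup{(Glob)}&\iff\rho(t)/t^{2r}\to\infty,\\
 \textup{(Exact)}&\iff\rho(t)\to0\ \text{ and }\ \rho'(t)=O(1).
\end{align*}
In particular, for $r=1$ no function $\rho$ satisfies both \textup{(Stat)}
and \textup{(Exact)}. For $\rho(t)=\alpha t^2$, all four properties hold
if and only if $r\geq3$.
\end{theorem}

\begin{proof}
The conditions in the first two lines are sufficient by
Theorem~\ref{thm:suff} and Proposition~\ref{prop:glob}. They are necessary
by Lemma~\ref{lem:run}, combined with Theorem~\ref{thm:parabola} for
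$q(s)=s^2$ and with Proposition~\ref{prop:aff}. The third line is
Proposition~\ref{prop:exact}. Since (Exact) implies $\rho(t)=O(t)$, it
excludes (Stat) for $r=1$. The last claim follows by substitution.
\end{proof}

\section{Degenerate linear programs}\label{sec:LP}

The examples above were designed for the purpose and contain a redundant
constraint. We now show that for \eqref{eq:LSJ} neither feature is needed.
Consider
\begin{equation}\label{LP}\tag{LP}
 \min_x\ c^\top x\quad\text{s.t.}\quad Ax=b,\ x\geq0,
\end{equation}
with $D=\R^n_+$, $C=\{0\}$, and $G(x)=Ax-b$. The slack variable is zero and
is omitted. With $X:=\diag(x)$ and the weights $X^2$, the mapping
\eqref{eq:LSJ} reads
\begin{equation}\label{eq:ALP}
 \cA(x)=x-X^2A^\top\bigl(AX^2A^\top+\alpha\|Ax-b\|^2I_m\bigr)^{-1}(Ax-b).
\end{equation}
A positive factor in front of the weights, as in \cite[Section~5]{LSJ},
only rescales $\alpha$.

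\begin{assumption}\label{ass:LP}
The matrix $A$ has rank $m$, and $Ax^+=b$ for some $x^+>0$.
\end{assumption}

As usual, a vertex is degenerate if it has fewer than $m$ positive entries.

\begin{example}
Let $A=(1,-1)$, $b=0$, $c=(-1,\frac34)$, and $\alpha=1$. The origin is not
optimal, since $c^\top(1,1)<0$. However, for $x_1>0$,
\[
 h_\beta(x_1,0)=-\tfrac12x_1+\tfrac\beta2x_1^2,\qquad
 \partial_2h_\beta(x_1,0)=\tfrac34-\beta x_1.
\]
Thus $(\frac1{2\beta},0)$ is a strict local minimizer of \eqref{Q} for
every $\beta>0$.
\end{example}

The same picture appears at every degenerate vertex after rescaling by
$\beta$.

\begin{theorem}\label{thm:LP}
Let Assumption~\ref{ass:LP} hold, let $\alpha>0$, and let $\bar x$ be a
degenerate vertex of \eqref{LP}. Then there is a nonempty open set of costs
$c$ for which $\bar x$ is a trap for the mapping \eqref{eq:ALP}.
\end{theorem}

\begin{proof}
\emph{Normalization.} Let $\cI$ be the support of $\bar x$ and $\cJ$ its
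complement. Problem \eqref{Q} is unchanged when $(A,b)$ is multiplied from
the left by an orthogonal matrix, and \eqref{eq:ALP} commutes with positive
diagonal scalings of the variables. The columns of $A_\cI$ are independent
and $|\cI|<m=\operatorname{rank}A$. We may therefore assume that
\[
 A=\begin{pmatrix}A_\cI&A_\cJ\end{pmatrix}
  =\begin{pmatrix}T&W\\0&\tilde A\end{pmatrix},
\]
where $T$ is invertible and, for some $j\in\cJ$, column $j$ of $\tilde A$
is the first unit vector. The upper blocks are absent if $\cI=\emptyset$.
On the cone $\Gamma:=\R^\cI\times\R_+^\cJ$, we use the linear coordinates
\[
 p:=Td_\cI+Wd_\cJ,\qquad \xi:=d_j\geq0,\qquad
 z:=d_{\cJ\setminus\{j\}}\geq0.
\]
The first entry of $\tilde Ad_\cJ$ is $\xi+\ell^\top z$ for some vector
$\ell$, and its other entries depend only on $z$. We look for a cost with
$c_\cI=0$, $c_j=-1$, and remaining entries $c'$ to be chosen.

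\smallskip
\emph{Rescaling.} Let $x=\bar x+d/\beta$ with $d\in\Gamma$ and $Ad\neq0$.
Put $\Delta:=\diag(d_\cJ)$ and
$N:=A_\cJ\Delta^2A_\cJ^\top+\alpha\|Ad\|^2I_m$. Then
\[
 \beta h_\beta(x)=c_\cJ^\top d_\cJ
 -c_\cJ^\top\Delta^2A_\cJ^\top
   \bigl(\beta^2A_\cI X_\cI^2A_\cI^\top+N\bigr)^{-1}Ad+\tfrac12\|Ad\|^2.
\]
The matrix $\beta^2A_\cI X_\cI^2A_\cI^\top$ vanishes outside its upper left
block, and the smallest eigenvalue of that block tends to infinity. By
block inversion, the inverse above tends to $\diag(0,N_{22}^{-1})$, where
$N_{22}$ is the lower right block of $N$. Consequently,
$\beta h_\beta(\bar x+d/\beta)$ converges, uniformly on compact subsets of
$\{d\in\Gamma:Ad\neq0\}$, to the smooth function
\[
 \Phi(d):=c_\cJ^\top d_\cJ-c_\cJ^\top\Delta^2\tilde A^\top
 \bigl(\tilde A\Delta^2\tilde A^\top+\alpha\|Ad\|^2I\bigr)^{-1}
 \tilde Ad_\cJ+\tfrac12\|Ad\|^2.
\]
Apart from $\xi^2$, all entries of $\Delta^2$ are $O(\|z\|^2)$. Also,
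$\|Ad\|^2=\|p\|^2+(\xi+\ell^\top z)^2+O(\|z\|^2)$. Near points with $\xi>0$
and $z=0$, we thus have
\begin{equation}\label{eq:Phi}
 \Phi=c'^\top z+\psi(\xi,\xi+\ell^\top z,p)+O(\|z\|^2),
\end{equation}
where
\[
 \psi(\xi,\sigma,p):=-\xi
 +\frac{\xi^2\sigma}{\xi^2+\alpha(\sigma^2+\|p\|^2)}
 +\frac{\sigma^2+\|p\|^2}2.
\]

\smallskip
\emph{Minimization on the face $z=0$.} With $R:=(\xi^2+\|p\|^2)^{1/2}>0$
and $\omega:=\xi/R$, we find
\[
 \psi(\xi,\xi,p)=-R\,\frac{\alpha\omega}{\omega^2+\alpha}+\frac{R^2}2.
\]
If $\cI\neq\emptyset$, then $\omega$ ranges over $[0,1]$, and the fraction
has the unique maximizer $\omega_*=\min\{1,\sqrt\alpha\}$. If
$\cI=\emptyset$, then $\omega=\omega_*:=1$. The minimizers $(\xi,p)$
therefore form the nonempty compact set $\Sigma$ on which $\omega=\omega_*$
and $R=\alpha\omega_*/(\omega_*^2+\alpha)$. On $\Sigma$, we have $\xi>0$,
so $\partial_\xi\psi+\partial_\sigma\psi=0$ at $(\xi,\xi,p)$. Direct
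differentiation at these points gives
\[
 \partial_\xi\psi=-1+\kappa,\qquad
 \kappa:=\frac{2\alpha\omega_*^2}{(\omega_*^2+\alpha)^2}>0,
\]
and hence $\partial_\sigma\psi=1-\kappa$.

\smallskip
\emph{Choice of the cost.} Let $\mathbf 1$ be the all-one vector, and set
$c':=\mu\mathbf 1-(1-\kappa)\ell$ with $\mu>0$. The direction
$d^+:=x^+-\bar x$ satisfies $Ad^+=0$ and $\xi^+>0$, so
$\ell^\top z^+=-\xi^+$. Therefore
\[
 c^\top d^+=-\xi^++\mu\mathbf 1^\top z^++(1-\kappa)\xi^+
 =-\kappa\xi^++\mu\mathbf 1^\top z^+.
\]
We fix $\mu$ so small that this is negative. Then $\bar x$ is not optimal
and, by convexity, not M-stationary.

\smallskip
\emph{Existence of local minimizers.} By \eqref{eq:Phi}, we have
$\nabla_z\Phi=\mu\mathbf 1$ at all points with $(\xi,p)\in\Sigma$ and
$z=0$. For small $\epsilon>0$, the compact set
\[
 \Omega:=\{d\in\Gamma:\dist((\xi,p),\Sigma)\leq\epsilon,\
 \|z\|\leq\epsilon\}
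\]
thus avoids $\{Ad=0\}$, and
$\Phi\geq\psi(\xi,\xi,p)+\frac\mu2\mathbf 1^\top z$ on $\Omega$. Hence the
minimum of $\Phi$ over $\Omega$ is strictly smaller than its minimum over
the boundary of $\Omega$ relative to $\Gamma$. By uniform convergence, the
same holds for $d\mapsto\beta(h_\beta(\bar x+d/\beta)-c^\top\bar x)$ for
all large $\beta$, with a gap independent of $\beta$. The sets $\R^n_+$ and
$\bar x+\Gamma$ agree near $\bar x$. It follows that $h_\beta$ has an
infeasible local minimizer over $\R^n_+$ in $\bar x+\Omega/\beta$. Thus
$\bar x$ is a trap.

Finally, replacing $c$ by $c+\tilde c$ changes the rescaled function by
$\beta\tilde c^\top(\cA(x)-\bar x)$. By \eqref{eq:chi}, this is at most
$\|\tilde c\|(\|d\|+\chi_A\|Ad\|)$ in absolute value. Both the gap and the
inequality $c^\top d^+<0$ therefore persist for all small $\tilde c$.
\end{proof}

\begin{corollary}\label{cor:LP}
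Let Assumption~\ref{ass:LP} hold and let $\cA$ be given by \eqref{eq:ALP}
with any $\alpha>0$. The following are equivalent.
\begin{enumerate}[(i)]
\item For every $c$, every accumulation point of every run solves \eqref{LP}.
\item No vertex of \eqref{LP} is degenerate.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:LP} and Lemma~\ref{lem:run} show that (i) implies (ii).
Assume (ii), and let $\bar x$ be an accumulation point of a run. If
$A\bar x\neq b$, then $\beta_k\to\infty$ and $\cA$ is $C^1$ near $\bar x$.
Dividing \eqref{eq:step} by $\beta_k$ and passing to the limit gives
$0\in A^\top(A\bar x-b)+\cN_{\R^n_+}(\bar x)$. Then $\bar x$ minimizes
$\|Ax-b\|$ over $\R^n_+$, which contradicts $Ax^+=b$. Thus $\bar x$ is
feasible. Its support contains the support of some vertex, so the
corresponding columns of $A$ span $\R^m$ and $M_0(\bar x)\succ0$. By
Theorem~\ref{thm:suff}(iii), $\bar x$ is M-stationary and hence optimal.
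\end{proof}

\begin{example}
The $n\times n$ assignment problem with $n\geq2$ satisfies
Assumption~\ref{ass:LP} after one equation is deleted, and then $m=2n-1$.
Each vertex has only $n$ positive entries. Hence, for every $\alpha>0$,
\emph{every} permutation matrix is a trap for an open set of costs.
\end{example}

\begin{remark}
A small perturbation of $b$ does not remove the problem at finite accuracy.
The implementation in \cite[Section~5]{LSJ} stops once
$\|H\|_\infty\leq\varepsilon_{\rm out}$, which the run constructed above
achieves after finitely many values of $\beta$. For each of these values,
$h_\beta$ depends continuously on $b$ over $\bar x+\Omega/\beta$, so a local
minimizer persists in that set. Almost every $b$ has no degenerate vertex,
and $\|d\|=O(\|Ad\|)$ on $\Omega$. Thus, for every small
$\varepsilon_{\rm out}$, there is a nondegenerate linear program on which
the method can stop within $O(\varepsilon_{\rm out})$ of $\bar x$. A
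feasible point near $x^+$ is better by an amount that does not tend to zero
with $\varepsilon_{\rm out}$.
\end{remark}

\section{Conclusion}\label{sec:con}

The convergence theorem for the explicit mapping of \cite{LSJ} does not
extend to AM-regular problems. It fails on convex problems with a Slater
point even when the subproblems are solved globally, and it fails at every
degenerate vertex of the linear programs in Section~\ref{sec:LP}. No change
of the scalar regularization $\rho(\|H\|)$ restores it in general without
destroying exactness. Under Assumption~\ref{ass}, replacing
$(M_0+\alpha\|H\|^2I)^{-1}$ by $M_0^2(M_0^3+\alpha\|H\|^2I)^{-1}$ gives
both properties, and the exponent three is the least possible for this
regularization.

The lower bounds concern the family \eqref{eq:A} and the iterates permitted
by the outer algorithm; we have not analyzed which local minimizer a
particular inner solver selects. For $r=3$, we claim neither exactness nor
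differentiability at degenerate feasible points, and the numerical
performance of this choice has not been tested.

\end{document}
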